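\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbf{G}}

\title{Generalization Bounds for Asymmetric Randomized\\ Low-Rank Adapters from Hoeffding's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) can be run with one factor drawn at random and frozen. For this scheme, Kratsios, Cheng, Lucchi and S\'aez de Oc\'ariz Borde (2025) gave a high-probability bound of order $\tilde{\mathcal O}(\sqrt{r/N})$ on the uniform generalization gap, where $r$ is the rank and $N$ the sample size. Their bound has no $\log N$ factor, and its proof passes through Rademacher complexity and Dudley's entropy integral. We give a short proof, with explicit constants, whose only imported theorem is Hoeffding's inequality. The main observation is that the discretization error on one cell of a parameter grid, once magnified, is a family of the same kind as the original losses. A tail bound at deviation $2s$ therefore implies the tail bound at deviation $s$, and at deviation $1$ there is nothing to prove.
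\end{abstract}

\section{Introduction}

Large pre-trained models are usually adapted to a new task with far less data and computation than went into building them. This is done by training a small number of additional parameters, and one would like the statistical cost to be governed by that number.

\paragraph{Low-Rank Adaptation and Its Asymmetry}
LoRA \citep{hu} adds to each pre-trained weight matrix a product $BA$ with small inner dimension $r$. In the asymmetric variant studied by \citet{zhu}, one factor is random and is never updated. The main theorem of \citet[Theorem~1]{kratsios} bounds the generalization gap of this variant for a single draw of the frozen factors, uniformly over the trained ones.

\paragraph{The Theoretical Question}
The elementary route to such a bound is to apply Hoeffding's inequality on a grid of parameters and to round every other parameter to the grid. To keep the rounding error small, the grid must be refined as $N$ grows. This costs a factor $\sqrt{\log N}$, so it does not prove the theorem. Removing that factor is what normally calls for empirical process theory.
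\begin{equation}
\tag{Q}\label{Q}
\textit{Can a grid and Hoeffding's inequality give the full bound, with no $\log N$?}
\end{equation}

\paragraph{Contributions}
\begin{itemize}
\item We answer \eqref{Q} positively. Theorem~\ref{thm:main} gives an explicit bound, valid for all weight sizes, and recovers the bound of \citet{kratsios} with its numerical constants and confidence level. The complete proof is Appendix~\ref{a:proof}.
\item The original statement contains an unspecified constant $c$. We give a value for it, and we show that the two qualifications attached to this value cannot be dropped (Proposition~\ref{prop:needed}).
\end{itemize}
The supporting lower bound in \citet[Theorem~2]{kratsios} is a separate statement and is not treated here.

\paragraph{Technical Contributions}
We use a grid that does not depend on $N$, and we bound the rounding error by the statement being proved, taken at twice the deviation. This one induction step replaces symmetrization, the bounded differences inequality, Massart's lemma, Dudley's theorem and the evaluation of an entropy integral.

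\section{Related Works}

\paragraph{Generalization of LoRA}
\citet{zhu} bound the average generalization gap by information-theoretic means. \citet{kratsios} combine a parameter Lipschitz estimate of \citet{petrova} with covering numbers, the Rademacher bound of \citet{bartlett} and the entropy integral of \citet{dudley}. We keep their plan of conditioning on the frozen factors and then using Lipschitz dependence on the trained ones. Later work addresses different statements. For example, \citet{arunan} studies excess risk under a curvature assumption, again using Dudley's integral, and \citet{shou} study stochastic gradient descent on both factors.

\paragraph{Lipschitz-Parameterized Classes}
The closest general result is Lemma~2.3 of \citet{long}, which is essentially our Lemma~\ref{lem:dev} with an unspecified constant. Its proof is short because it quotes an empirical process inequality of \citet{gine}, which rests on work of Talagrand. Our contribution is thus the proof of Lemma~\ref{lem:dev}, and not its rate. The layer-by-layer estimate in Lemma~\ref{lem:lip} is standard. Versions appear in \citet{petrova} and in \citet{long}, who also average over layers as we do.

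\paragraph{Chaining and Inductive Arguments}
If our induction is unrolled, it visits finer and finer grids, so the underlying mechanism is the chaining of Kolmogorov and Dudley. Chaining can also be run directly from Hoeffding's inequality. One then builds a sequence of nets, telescopes along it, assigns a threshold and a failure probability to each level, and sums the resulting series. The induction needs none of these steps. It is related in spirit to induction on scales in harmonic analysis, and to the net bound for operator norms, in which the rounding error is controlled by the norm itself \citep{vershynin}. For finite set systems, \citet{csikos} use an induction on the accuracy to avoid symmetrization, and they remove the logarithm by a separate chaining argument. We do not know of an earlier appearance of the induction used here.

\section{Main Statistical Guarantees}

\paragraph{Setup}
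The adapted network is $f(x)=x^{(T+2)}$, where $x^{(1)}=x\in[0,1]^d$ and
\begin{equation}\label{eq:net}
x^{(t+1)}=\sigma_t\big((W^{(t)}+B^{(t)}A^{(t)})x^{(t)}+b^{(t)}\big),
\qquad t=1,\dots,T+1 .
\end{equation}
Here $\sigma_t=\sigma$ acts coordinatewise for $t\le T$, and $\sigma_{T+1}$ is the identity. The pre-trained weights $W^{(t)}\in\R^{d_{t+1}\times d_t}$ and biases $b^{(t)}\in\R^{d_{t+1}}$ form a fixed vector $\theta_{\rm pre}$. The factors $B^{(t)}\in\R^{d_{t+1}\times r}$ are random and frozen, and the factors $A^{(t)}\in[-M,M]^{r\times d_t}$ are trained. As in \citet{kratsios}, the widths are $d_1=d$, $d_2=\dots=d_T=W$ and $d_{T+1}=d_{T+2}=D$. The input cube and the parameter box are those of their parameter-to-LoRA map.

Let $\mathcal F$ be the random class obtained by varying the $A^{(t)}$. Given a loss $\ell$ and i.i.d.\ copies $(X_n,Y_n)_{n=1}^N$ of a pair $(X,Y)\in[0,1]^d\times\R^D$, the generalization gap is
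\[
\G=\sup_{f\in\mathcal F}\Big|\E_{(X,Y)}\,\ell(f(X),Y)-\frac1N\sum_{n=1}^N\ell(f(X_n),Y_n)\Big| .
\]

\begin{setting}\label{setting}
Let $W,T,r,d,D,N$ be positive integers with $r<W$, and let $M,\nu>0$. The entries of the $B^{(t)}$ are i.i.d.\ $\mathcal N(0,\nu^2)$ and independent of the data. The loss $\ell:\R^D\times\R^D\to[0,1]$ is $1$-Lipschitz for the Euclidean norm. The activation $\sigma$ is Lipschitz, which includes ReLU and every bounded Lipschitz activation.
\end{setting}

\paragraph{Notation}
For a failure probability $0<\delta\le1$ we use the following symbols.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$q=r\sum_{t=1}^{T+1}d_t=r(W(T-1)+d+D)$ & number of trained parameters\\
$w=\max\{d,W,D\}\ge2$ & bound on all widths\\
$\kappa=\max\{1,|\sigma(0)|,\operatorname{Lip}(\sigma)\}$ & size of the activation\\
$\epsilon=1-\sqrt{1-\delta}$ & failure probability of each of two stages\\
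$R=M\nu\sqrt{2r\log(2W/\epsilon)}$ & scale of the adapters\\
$R_0=\|\theta_{\rm pre}\|_\infty$ & scale of the pre-trained parameters\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Main Upper-Bound on the Generalization Gap}

\begin{theorem}[LoRA Sample Complexity with Explicit Constants]\label{thm:main}
In Setting~\ref{setting}, for every $0<\delta\le1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\G\le\sqrt{\frac{2q(T+1)\log\big(9\kappa w^4(1+R+R_0)\big)+2\log(3/\epsilon)}{N}} .
\end{equation}
If $2R+2R_0\ge\lambda>1$ and $c\ge\frac1{144}\big(1+\log_\lambda(18\kappa w^4)\big)$, then on the same event
\begin{equation}\label{eq:original}
\G\le4\min\Big\{1,\sqrt q\,\frac{6\sqrt A}{\sqrt N}\Big\}
+\sqrt{\frac{8\log\big(2/(1-\sqrt{1-\delta})\big)}{N}},
\qquad A=(cT+1)\log(2R+2R_0).
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is the conclusion of \citet[Theorem~1]{kratsios}. They take $c$ from an estimate of \citet{petrova} which assumes a weight bound of at least $1$. That assumption is $R+R_0\ge1$, our case $\lambda=2$. In this case $c=\frac1{144}\log_2(36\kappa w^4)$ works for every depth, rank, sample size and confidence level. For ReLU, $c=1$ suffices whenever $w\le2^{34}$.

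\begin{remark}[Other Widths, and Randomizing $A$ Instead of $B$]
The proof applies to any layer widths bounded by $w$, with $q$ the number of trained entries. It also applies when the $A^{(t)}$ are Gaussian and frozen and the $B^{(t)}$ are trained in $[-M,M]$. One only has to define $\beta_t$ below from $A^{(t)}$.
\end{remark}

\subsection{Necessity of the Qualifications on \texorpdfstring{$c$}{c}}

The original statement puts no condition on $2R+2R_0$, and its proof describes $c$ as a function of $d,T,W$ for a fixed activation. Our $c$ also involves $\lambda$ and, when $D>\max\{d,W\}$, the logarithm of $D$. Both are forced. If $2R+2R_0<1$, then $A<0$ and \eqref{eq:original} is undefined. The remaining cases are settled by one example, given in Appendix~\ref{a:example} and not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Both Dependences Are Needed]\label{prop:needed}
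Let $\sigma$ be ReLU.
\begin{enumerate}
\item[(a)] There is an architecture for which, whatever $c>0$ is chosen, the guarantee \eqref{eq:original} fails at $2R+2R_0=1$ and at some values $2R+2R_0>1$.
\item[(b)] Even when $R+R_0\ge1$, it does not hold with a constant $c$ depending only on $d,T,W$.
\end{enumerate}
\end{proposition}

\section{Explanation via Proof Strategy}

The whole argument concerns one kind of object.

\begin{definition}[$L$-Family]
Let $L\ge1$ and let $\mathcal Z$ be a measurable space. An \emph{$L$-family} is a collection $h=(h_a)_{a\in[-1,1]^q}$ of measurable functions $h_a:\mathcal Z\to[0,1]$ such that
\[
|h_a(z)-h_{\tilde a}(z)|\le L\|a-\tilde a\|_\infty\qquad\text{for all }a,\tilde a,z .
\]
\end{definition}

\paragraph{Step 1 - The Losses Form an $L$-Family}
List the trained entries as $Ma$ with $a\in[-1,1]^q$, and write $f_a$ for the network \eqref{eq:net}. Measure the frozen factors by
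\[
\beta_t=\sum_{i,j}|B^{(t)}_{ij}|,\qquad \beta=\frac1{T+1}\sum_{t=1}^{T+1}\beta_t .
\]
Crude estimates suffice, because $L$ enters the final bound only through its logarithm.

\begin{lemma}[Lipschitz Regularity]\label{lem:lip}
For every value of the frozen factors, the functions $h_a(x,y)=\ell(f_a(x),y)$ form an $L$-family with $L=\sqrt w\,\big(3\kappa w(1+R_0+M\beta)\big)^{T+1}$.
\end{lemma}

\paragraph{Step 2 - Size of the Random Factors}
The randomness of the class now matters only through the number $\beta$, which Markov's inequality controls.

\begin{lemma}[Frozen Factors]\label{lem:gauss}
With probability at least $1-\epsilon$, we have $M\beta\le w^2R$.
\end{lemma}

\paragraph{Step 3 - Uniform Deviations by Induction}
For i.i.d.\ $Z_1,\dots,Z_N$ in $\mathcal Z$, put
\[
\Delta g=\E g(Z_1)-\frac1N\sum_{n=1}^Ng(Z_n),\qquad G(h)=\sup_{a\in[-1,1]^q}|\Delta h_a| .
\]
By continuity the supremum can be taken over rational $a$, so it is measurable.

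\begin{lemma}[Uniform Hoeffding Inequality]\label{lem:dev}
For every $L$-family $h$ and every $s>0$,
\begin{equation}\label{eq:dev}
\P\big(G(h)>s\big)\le3\lceil8L\rceil^q\,e^{-Ns^2/2}.
\end{equation}
\end{lemma}

On a cell of radius $1/\lceil 8L\rceil$, the family differs from its value at the centre by at most $1/8$. This difference can be magnified four times and shifted, and the result is still an $L$-family. A deviation of $s/2$ in the rounding error is thus a deviation of $2s$ in another $L$-family. Doubling $s$ raises $e^{-Ns^2/2}$ to the fourth power, which more than pays for a union bound over the cells.

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:dev} conditionally on the frozen factors.

\section{Conclusion}

The generalization bound for asymmetric randomized LoRA follows from a layer-by-layer estimate, Markov's inequality and an induction based on Hoeffding's inequality. The induction uses nothing about neural networks. It applies to any adapter whose loss is bounded and Lipschitz on a box of trained parameters.

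\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{a:proof}

We use the inequality of \citet{hoeffding} in this form: if $g:\mathcal Z\to[0,1]$ is measurable and $s>0$, then $\P(|\Delta g|>s)\le2e^{-2Ns^2}$.

\subsection{Step 1 - Lipschitz Regularity}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Fix an input and two parameters $a,\tilde a$, and mark the quantities computed from $\tilde a$ with a tilde. Put $\eta=\|a-\tilde a\|_\infty$ and $\rho_t=1+R_0+M\beta_t$. In layer $t$, the entries of $V=W^{(t)}+B^{(t)}A^{(t)}$, $\tilde V$ and $b^{(t)}$ are at most $\rho_t$ in absolute value. Those of $V-\tilde V$ are at most $\rho_t\eta$ in absolute value.\footnote{The absolute values inside $\beta_t$ matter. The original proof uses $|\sum_kB_{ik}A_{kj}|\le M|\sum_kB_{ik}|$, which fails for the row $(1,-1)$ and the column $(M,-M)$. Steps 1 and 2 also repair this point.}

Suppose that $\|x^{(t)}\|_\infty\le K$ and $\|x^{(t)}-\tilde x^{(t)}\|_\infty\le K\eta$ for some $K\ge1$. This holds for $t=1$ with $K=1$. Then
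\begin{align*}
\|x^{(t+1)}\|_\infty&\le\kappa(1+w\rho_tK+\rho_t)\le3\kappa w\rho_tK,\\
\|x^{(t+1)}-\tilde x^{(t+1)}\|_\infty&\le\kappa\big\|(V-\tilde V)x^{(t)}+\tilde V(x^{(t)}-\tilde x^{(t)})\big\|_\infty\le2\kappa w\rho_tK\eta .
\end{align*}
So both bounds pass to the next layer with $K$ multiplied by $3\kappa w\rho_t$. By the AM--GM inequality,
\[
\|f_a(x)-f_{\tilde a}(x)\|_2\le\sqrt w\,\eta\prod_{t=1}^{T+1}3\kappa w\rho_t\le L\eta .
\]
The lemma follows because $\ell$ is $1$-Lipschitz with values in $[0,1]$.
\end{proof}

\subsection{Step 2 - Size of the Random Factors}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\nu\xi$ be the average absolute value of all frozen entries. Each layer has at most $wr$ of them, so $\beta\le wr\nu\xi$. By convexity, $\E e^{\xi^2/4}\le\E e^{\gamma^2/4}=\sqrt2$, where $\gamma\sim\mathcal N(0,1)$. By Markov's inequality, $\xi\le2\sqrt{\log(2/\epsilon)}$ with probability at least $1-\epsilon$. In that case $M\beta\le w\sqrt{2r}\,R\le w^2R$, since $2r\le 2w\le w^2$.
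\end{proof}

\subsection{Step 3 - Uniform Deviations by Induction}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Since $G(h)\le1$, the bound \eqref{eq:dev} holds for $s\ge1$. Every $s>0$ reaches this range after finitely many doublings. It therefore suffices to prove \eqref{eq:dev} at $s$, assuming that it holds at $2s$ for \emph{all} $L$-families.

Put $m=\lceil8L\rceil$ and $p=e^{-Ns^2/2}$. We may assume $3m^qp<1$, as otherwise there is nothing to prove. Cut $[-1,1]^q$ into $m^q$ equal cubes. The cube with centre $v$ is $\{v+a/m:a\in[-1,1]^q\}$, and we magnify $h$ on it by setting
\[
h^v_a=\tfrac12+4\,(h_{v+a/m}-h_v),\qquad a\in[-1,1]^q .
\]
Because $4L/m\le\frac12$, these functions take values in $[0,1]$ and are $\frac12$-Lipschitz in $a$. Hence $h^v$ is an $L$-family. As $\Delta$ is linear and vanishes on constants,
\[
\Delta h_{v+a/m}=\Delta h_v+\tfrac14\Delta h^v_a .
\]
So if $G(h)>s$, some centre $v$ has $|\Delta h_v|>s/2$ or $G(h^v)>2s$. For each $v$, the first event has probability at most $2p$ by Hoeffding's inequality. The second has probability at most $3m^qp^4\le p$ by the induction hypothesis. Summing over the $m^q$ centres gives $\P(G(h)>s)\le3m^qp$.
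\end{proof}

\subsection{Step 4 - Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on frozen factors with $M\beta\le w^2R$. By independence, the law of the data is unchanged. By Lemma~\ref{lem:lip}, $\G=G(h)$ for an $L$-family $h$ with $L=\sqrt w\,(3\kappa w^3(1+R+R_0))^{T+1}$. Since $9\sqrt w\le(3w)^{T+1}$,
\[
\lceil8L\rceil\le9L\le\big(9\kappa w^4(1+R+R_0)\big)^{T+1}.
\]
Apply Lemma~\ref{lem:dev} with $s$ equal to the right side of \eqref{eq:explicit}. It shows that \eqref{eq:explicit} has conditional probability at least $1-\epsilon$. By Lemma~\ref{lem:gauss}, its probability is at least $(1-\epsilon)^2=1-\delta$.

To obtain \eqref{eq:original}, let $u=2R+2R_0\ge\lambda>1$. Then $1+R+R_0\le2u$, so
\[
\log\big(9\kappa w^4(1+R+R_0)\big)\le\log(18\kappa w^4)+\log u\le144\,c\log u .
\]
Using $T+1\le2T$ and $\log(3/\epsilon)\le4\log(2/\epsilon)$ in \eqref{eq:explicit}, we get
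\[
\G\le\sqrt{\frac{576\,qA+8\log(2/\epsilon)}N}\le24\sqrt{\frac{qA}N}+\sqrt{\frac{8\log(2/\epsilon)}N}.
\]
Together with $\G\le1$, this gives \eqref{eq:original}.
\end{proof}

\section{Proof of Proposition~\ref{prop:needed}}\label{a:example}

\begin{proof}
\textbf{Step 1 - The Network.}
Take $T=r=\nu=1$, $W=2$, $d=9$ and $D=k^8$, where $k$ is a large even integer. Take $\delta=3/4$, so that $\epsilon=1/2$. Let $M\ge M_0$, where $M_0=1/(4\sqrt{2\log8})$ is the value giving $R=1/4$.

Index the $D$ hidden neurons by $\Gamma=\{1/k,2/k,\dots,1\}^8$. For $z\in\Gamma$ let $x_z=(z,\|z\|_2^2/8)\in[0,1]^9$. Give neuron $v\in\Gamma$ the pre-trained weights $(v/16,-1/4)$ and the bias $(k^{-2}-\|v\|_2^2)/32$, and set the pre-trained output layer to zero. Then $R_0=1/4$.

With $A^{(1)}=0$, neuron $v$ receives $(k^{-2}-\|z-v\|_2^2)/32$ on input $x_z$, which is positive only for $v=z$. Hence
\[
\|f(x_z)\|_2=\|B^{(2)}\|_2\,|A^{(2)}_z|\,/\,(32k^2).
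\]
For large $k$, the law of large numbers gives $\|B^{(2)}\|_2\ge k^4/2$ with probability greater than $\delta$. On this event the $D$ numbers $\|f(x_z)\|_2$ can be prescribed arbitrarily in $\{0,\dots,2^J-1\}$, where $J=\lfloor\log_2(M_0k^2/64)\rfloor$.

\medskip\noindent
\textbf{Step 2 - The Loss and the Data.}
Let $S$ be the set of pairs $(n,i)\in\{0,\dots,2^J-1\}\times\{1,\dots,J\}$ such that the $i$th binary digit of $n$ is $0$. The loss
\[
\ell(\hat y,y)=\min\big\{1,\operatorname{dist}\big((\|\hat y\|_2,y_1),S\big)\big\}
\]
is $1$-Lipschitz, and it equals that digit when $\|\hat y\|_2=n$ and $y_1=i$. Let $(X,Y)$ be uniform on the $DJ$ points $(x_z,ie_1)$, and let $N=DJ/2$. On the event of Step~1, every pattern of losses $0$ and $1$ on these points is realized by some $f\in\mathcal F$. Choose loss $0$ on the sampled points and loss $1$ on the others. This shows that $\P(\G\ge1/2)>\delta$.

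\medskip\noindent
\textbf{Step 3 - Comparison with the Bound.}
The guarantee \eqref{eq:original} therefore fails whenever
\[
24\sqrt{\frac{2(D+9)A}{DJ}}+\sqrt{\frac{16\log4}{DJ}}<\frac12 .
\]
For (a), fix a large $k$. At $M=M_0$ we have $2R+2R_0=1$ and $A=0$, so the inequality holds for every $c$. By continuity it still holds for slightly larger $M$. For (b), fix $M=3M_0$, so that $R+R_0=1$. If $c$ does not depend on $D$, then $A$ is constant and the left side tends to $0$ as $k\to\infty$.
\end{proof}

\end{document}
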